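# Slow Mixing of Markov Chains Using Subspaces and Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of two theorems of Greenberg and Randall. Glauber dynamics needs time exponential in $n$ for independent sets on the $n\times n$ triangular torus, when $3\mid n$ and the fugacity exceeds $33^6$. The same is true for even orientations of the $n\times n$ square with free boundary (the 8-vertex model), when sources and sinks have weight greater than $25$. For even orientations, a dimension count over $\mathbb F_2$ replaces the fat contours and the map that removes them. For independent sets, we cancel each small contour with a potential and remove all large contours in one step, so no case analysis of winding cycles is needed.

## 1 Introduction

Glauber dynamics samples from a Gibbs distribution by changing a small part of the configuration at each step. In the hard-core model, for instance, an independent set $I$ has probability proportional to $\lambda^{|I|}$, and a step adds or deletes one vertex. On many lattices, a typical independent set at large fugacity $\lambda$ resembles one of a few densest packings. To pass from one packing to another, the chain must create a long band of defects. If such bands are exponentially unlikely, it mixes slowly.

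The usual way to bound their probability is a Peierls argument, which repairs the band and compares the weight gained with the information lost. Randall [11] organized such proofs around *fault lines*, paths of defects that cross the whole region. Related arguments have been used for independent sets on $\mathbb Z^2$ [3] and for the 6-vertex model [9].

### 1.1 Independent sets, even orientations and fat contours

Greenberg and Randall [6] studied two models in which a single path of defects has no evident repair.

The first is the hard-core model on the $n\times n$ rhombus $\Lambda$ of the triangular lattice, with periodic boundary conditions. As in [6, Section 4], the side length is a multiple of $3$, so there are three densest packings. The chain $\mathcal M_{IS}$ picks a uniformly random vertex and resamples its state conditionally on the rest. Its stationary distribution is $\pi(I)\propto\lambda^{|I|}$.

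The second model lives on an $n\times n$ square $L\subset\mathbb Z^2$. A vertex is *internal* if it has degree $4$ in $L$. An *even orientation* directs the edges that have an internal endpoint, so that every internal vertex has even in-degree. As in [6, Section 3], nothing is required at boundary vertices. An even orientation has probability proportional to $\gamma^S$, where $S$ counts its internal sources and sinks. The chain $\mathcal M_8$ picks a uniformly random unit square and either reverses its directed edges or leaves them alone, with probabilities proportional to the two resulting weights.

For both models, the proof in [6] enlarges a fault line to a *fat contour*, a maximal connected set of defects. It then recolors or shifts the regions left by the contour, and fills the contour in. On the torus this map has four cases, depending on winding vectors and on the colors of neighboring regions, and it removes one, two or three contours.

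### 1.2 Our results

We reprove both theorems of [6]. The mixing time is taken at any fixed accuracy $0<\varepsilon<1/2$.

**Theorem 1.** *For every $\lambda>33^6$ there is a $k>0$ such that, for $n$ divisible by $3$, the mixing time of $\mathcal M_{IS}$ on $\Lambda$ is $\Omega(e^{kn})$.*

**Theorem 2.** *For every $\gamma>25$ there is a $k>0$ such that the mixing time of $\mathcal M_8$ on $L$, with free boundary, is $\Omega(e^{kn})$.*

These ranges contain those obtained in [6], namely $\lambda>36^6$ and $\gamma>384$.

For Theorem 2 we keep the edge coloring and the fault lines of [6, 11], but we never repair a configuration. Even orientations form a vector space over $\mathbb F_2$, and making a vertex a source or sink imposes at most two linear equations. It follows that *any* $\ell$ given vertices are all defects with probability at most $(4/(\gamma+3))^\ell$. A union bound over paths finishes the proof. The computation adapts the expansion of Fortuin and Kasteleyn [5] and its standard comparison with independent percolation; see [10] for a version covering the Ashkin–Teller model.

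For Theorem 1 we keep the shift-and-fill operation of [6], which also appears in the plane in [1, 4]. We apply it to the union of all large contours. Treating this union as one object is a familiar device in Pirogov–Sinai theory on the torus [2, 7], although we use no result of that theory. What makes the proof short is a single function $h$, obtained from the coloring of the faces by subtracting a potential for each small contour. When there is no large contour, $h$ is constant and labels the phase. When there is one, $h$ tells each remaining region which way to shift. Checking local cycles in place of tracing boundaries is in the spirit of Timár [12].

Section 2 gives the bottleneck bound that both proofs use. Section 3 proves Theorem 2, Section 4 proves Theorem 1, and Section 5 closes with a question. We quote only two elementary topological facts, each stated where it is needed.

## 2 Preliminaries

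Consider an ergodic Markov chain on a finite set $\Omega$, with transition matrix $P$ and stationary distribution $\pi$.

**Definition 1.** The *mixing time* $\tau=\tau(\varepsilon)$ is the least $t$ such that $|P^{t'}(x,A)-\pi(A)|\le\varepsilon$ for all $t'\ge t$, $x\in\Omega$ and $A\subseteq\Omega$.

**Definition 2.** Let $\mathcal F\subseteq\Omega$. A function $s$ on $\Omega\setminus\mathcal F$ is a *phase label* if

- (a) $s(x)=s(y)$ whenever $x,y\notin\mathcal F$ and $P(x,y)>0$, and
- (b) every level set of $s$ has $\pi$-probability at most $1/2$.

The following is a form of the standard conductance bound.

**Lemma 1.** *If $\Omega\setminus\mathcal F$ has a phase label, then $(\tau+1)\,\pi(\mathcal F)\ge \frac12-\varepsilon$.*

*Proof.* Run the chain from $X_0\sim\pi$, and consider the event that $X_0$ and $X_\tau$ lie in the same level set of $s$. By (a), it occurs whenever $X_0,\dots,X_\tau$ all avoid $\mathcal F$, so its probability is at least $1-(\tau+1)\pi(\mathcal F)$. Given $X_0$, its probability is at most $\frac12+\varepsilon$, by (b) and the definition of $\tau$. $\square$

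In each model, then, we need a set $\mathcal F$ of exponentially small probability and a phase label on its complement.

## 3 Weighted Even Orientations

The internal vertices of $L$ form an $m\times m$ grid, where $m=n-2$. Give a directed edge the color $0$ if its tail is on the even sublattice, and $1$ otherwise. The number of edges of color $1$ at an internal vertex is either its in-degree or its out-degree. The state space $\Omega_8$ is therefore the $\mathbb F_2$-vector space of edge colorings whose sum at each internal vertex is zero. The sources and sinks are the *monochromatic* vertices, whose four edges have one color. The other internal vertices are *bichromatic*.

A *bridge* is a path of monochromatic vertices that joins opposite sides of the grid, with consecutive vertices sharing an edge. A *fault line* is a self-avoiding path of bichromatic vertices that joins opposite sides, with consecutive vertices sharing a unit square. Let $\mathcal F$ be the set of configurations that have a fault line.

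We use the crossing duality of the square grid, which holds for any division of its vertices into two classes (see [8, Chapter 2]). If there is no horizontal bridge then there is a vertical fault line, and likewise with the directions exchanged. Moreover, a left-to-right path and a top-to-bottom path along grid edges always share a vertex.

**Lemma 2.** *The set $\Omega_8\setminus\mathcal F$ has a phase label.*

*Proof.* A configuration $x\notin\mathcal F$ has bridges in both directions. Each bridge has one color, and every horizontal bridge meets every vertical one. So all bridges have a common color $s(x)$.

Suppose that $x,y\notin\mathcal F$ differ by one move. A horizontal bridge of $x$ and a vertical bridge of $y$ share a vertex. The move changes at most two of its four edges, so $s(x)=s(y)$. This proves (a). Reversing every edge preserves $\pi$ and $\mathcal F$ and exchanges the two values of $s$, which proves (b). $\square$

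The next lemma takes the place of fat contours.

**Lemma 3.** *Let $\gamma>1$. For every set $T$ of internal vertices,*
$$\pi(\text{all vertices of }T\text{ are bichromatic})\le\Big(\frac4{\gamma+3}\Big)^{|T|}.$$

*Proof.* Let $M(x)$ be the set of monochromatic vertices of $x$. For a set $A$ of internal vertices, consider the subspace $V_A=\{x\in\Omega_8: A\subseteq M(x)\}$. If three edges at an internal vertex agree, then parity makes the fourth agree with them. Adding a vertex to $A$ thus imposes at most two linear equations, and
$$|V_{A\cup B}|\ge4^{-|B|}\,|V_A|.$$

Write the weight of $x$ as
$$\gamma^{|M(x)|}=\sum_{A\subseteq M(x)}(\gamma-1)^{|A|}.$$
Summing over those $x$ with $M(x)\cap T=\emptyset$ shows that their total weight is at most
$$W=\sum_{A:\,A\cap T=\emptyset}(\gamma-1)^{|A|}\,|V_A|.$$
Summing over all $x$ shows that the total weight of $\Omega_8$ is
$$\sum_{A:\,A\cap T=\emptyset}\ \sum_{B\subseteq T}(\gamma-1)^{|A|+|B|}\,|V_{A\cup B}|
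\ \ge\ W\sum_{B\subseteq T}\Big(\frac{\gamma-1}4\Big)^{|B|}
=W\Big(\frac{\gamma+3}4\Big)^{|T|}.$$
Dividing gives the lemma. $\square$

*Proof of Theorem 2.* A fault line has at least $m$ vertices. Read its first $m$ vertices, starting from the top or left side. There are at most $2m$ starting points and at most $7$ choices for each step. By Lemma 3,
$$\pi(\mathcal F)\le 2m\Big(\frac{28}{\gamma+3}\Big)^m.$$
This is exponentially small when $\gamma>25$, and Lemmas 1 and 2 give the theorem. $\square$

## 4 Independent Sets on the Triangular Torus

Identify the vertices of $\Lambda$ with $(\mathbb Z/n\mathbb Z)^2$, with edges in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Each unit square is cut into two triangular *faces*. The $2n^2$ faces form $n$ horizontal *rows* and also $n$ vertical *columns*. Two faces *touch* if they share a vertex. A *step* is an ordered pair of faces that share an edge.

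Give the vertex $(i,j)$ the color $i+j \bmod 3$. The six faces at a vertex $v$ form the *hexagon* $H(v)$, which takes the color of $v$. Each face has one vertex of each color, so the hexagons of any one color tile the torus. A set $I$ is independent exactly when the hexagons $H(v)$, $v\in I$, are disjoint as sets of faces.

Fix an independent set $I$. A face is *covered* if it lies in one of these hexagons, and *empty* otherwise. Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb Z^3$. Put $\chi(f)=\mathbf e_c$ if $f$ is covered by a hexagon of color $c$, and $\chi(f)=0$ if $f$ is empty.

A step between covered faces does not change $\chi$. Indeed, either an endpoint of their common edge is in $I$, or both remaining vertices are in $I$, and these two vertices have the same color.

A *contour* is a component of the empty faces under touching. It is *large* if it meets every row or meets every column, and *small* otherwise. A large contour has at least $n$ faces. Let $\mathcal F$ be the set of independent sets that have a large contour.

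For a function $\varphi$ on faces and a step $(f,g)$, write $d\varphi(f,g)=\varphi(g)-\varphi(f)$. For a contour $C$, let $\delta_C$ equal $d\chi$ on steps with a face in $C$, and $0$ on all other steps. No step meets two contours, so
$$d\chi=\sum_C\delta_C.$$
If $C$ is small, let $X(C)$ be the union of all rows and columns that miss $C$. It contains at least one row and one column.

**Lemma 4.** *For each small contour $C$ there is a unique $\mathbb Z^3$-valued function $h_C$ on the faces with $dh_C=\delta_C$ and $h_C=0$ on $X(C)$.*

*Proof.* We use the following standard fact. An antisymmetric function on steps has the form $d\varphi$ if it sums to zero around every vertex, along one row, and along one column. This holds because a row and a column generate the first homology group of the torus, so every closed walk is an integer combination of the listed cycles.

Consider the six steps around a vertex $v$. If no face at $v$ is in $C$, then $\delta_C$ vanishes on all six. Otherwise every empty face at $v$ is in $C$, so $\delta_C=d\chi$ on all six. In both cases the sum is zero. Also, $\delta_C$ vanishes along each row and column of $X(C)$. Hence $\delta_C=d\varphi$ for some $\varphi$, which is unique up to a constant. Every row meets every column, so $\varphi$ is constant on $X(C)$. Subtract that constant. $\square$

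We call $h_C$ the *potential* of $C$. Subtracting the potentials cancels the small contours: the function
$$h=\chi-\sum_{C\text{ small}}h_C\qquad\text{satisfies}\qquad dh=\sum_{D\text{ large}}\delta_D. \tag{1}$$
In particular, if $I\notin\mathcal F$ then $h$ is constant. Let $s(I)\in\mathbb Z^3$ be its value.

**Lemma 5.** *The function $s$ is a phase label.*

*Proof.* For (a), suppose that a move adds $v$ to $I\notin\mathcal F$; a deletion is the reverse of such a move. The hexagon $H(v)$ lies in one contour $C$ of $I$. The move changes $\chi$ only on $C$, and it replaces $C$ by contours $C'\subseteq C$. The other contours and their potentials are unchanged. Both $h_C$ and all the $h_{C'}$ vanish on $X(C)$, because $X(C)\subseteq X(C')$. So $h$ is unchanged on $X(C)$, and hence $s$ is unchanged.

For (b), let a bar denote the sum of the three coordinates. Then $\bar\chi$ is the indicator of the covered faces, so $\bar\delta_C=-d\mathbf 1_C$. Since $\mathbf 1_C$ vanishes on $X(C)$, this gives $\bar h_C=-\mathbf 1_C$. Therefore
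$$\bar s(I)=\bar\chi+\sum_C\mathbf 1_C=1,$$
and the three integer coordinates of $s(I)$ cannot all be equal. Translation by $(1,0)$ preserves $\pi$ and $\mathcal F$. It permutes the colors cyclically, and so does the same to the coordinates of $s$. It therefore maps each level set onto a different level set of equal probability. $\square$

We now use the same function $h$ to bound $\pi(\mathcal F)$. The *islands* of a set $K$ of faces are the components of its complement under steps. Call $K$ *removable* if each island is a union of hexagons of one color. The color may depend on the island, and the hexagons need not be occupied.

**Lemma 6.** *If $I\in\mathcal F$, then the union $K$ of its large contours is removable.*

*Proof.* Let $D$ be a large contour, and let $N$ be the union of the hexagons centered at vertices of faces of $D$. The set $N$ is connected by steps, since each of these hexagons is, and since touching faces of $D$ lie in a common one. A small contour $C$ does not touch $D$, so it misses $N$, and $h_C$ is constant on $N$. This constant is zero, because $D$ is large and therefore meets $X(C)$. Thus $h=\chi$ on every face that touches $K$.

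Now let $U$ be an island. There is at least one step from $U$ to $K$. For each such step $(f,g)$, the face $f$ is covered and $\chi(f)=h(f)$. By (1), $h$ is constant on $U$. So all these faces $f$ are covered by hexagons of the same color $c$.

Suppose that some hexagon of color $c$ lies only partly in $U$. It then contains a step $(f,g)$ from $U$ to $K$. It is the only hexagon of color $c$ containing $f$, so its center is in $I$. But then $g$ is covered, a contradiction. Hence $U$ is a union of hexagons of color $c$. $\square$

**Lemma 7.** *If $K$ is removable, then $\pi(\text{all faces of }K\text{ are empty})\le\lambda^{-|K|/6}$.*

*Proof.* Let $t_0=(0,0)$, $t_1=(1,0)$ and $t_2=(1,1)$. For each island $U$, fix a color $c$ whose hexagons tile $U$, and put $U'=U-t_c$. Then $U'$ is a union of hexagons of color $0$. If $H(v)$ is one of them, then $U$ contains $H(v+t_c)$, and in particular the face $\{v+t_0,v+t_1,v+t_2\}$. This face lies in at most one island, so the sets $U'$ are pairwise disjoint. The faces outside them number $|K|$, and form $|K|/6$ hexagons of color $0$.

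If $I$ leaves $K$ empty, then each hexagon of $I$ lies within one island. Translate it with its island, and then add the $|K|/6$ remaining hexagons of color $0$. The result is an independent set of probability $\lambda^{|K|/6}\pi(I)$. The map is injective, since we recover $I$ by translating the contents of each $U'$ back. The images have total probability at most $1$, and the lemma follows. $\square$

*Proof of Theorem 1.* We first recall the usual count of sets of $\ell$ faces that are connected under touching. A face touches at most $12$ others. Explore the set from one of its faces, and record for each face, in order of discovery, which of its neighbors are newly found members. This places $\ell-1$ marks in $12\ell$ slots and, together with the starting face, determines the set. So the number of such sets is at most
$$2n^2\binom{12\ell}{\ell-1}\le 2n^2(12e)^\ell\le 2n^2\,33^\ell.$$

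Put $\rho=33\lambda^{-1/6}<1$. Summing over all connected sets $D$ of at least $n$ faces gives
$$\eta:=\sum_D\lambda^{-|D|/6}\le\frac{2n^2\rho^n}{1-\rho}.$$
By Lemmas 6 and 7, the probability that the large contours are exactly $D_1,\dots,D_r$ is at most $\prod_i\lambda^{-|D_i|/6}$. Therefore
$$\pi(\mathcal F)\le\sum_{r\ge1}\frac{\eta^r}{r!}=e^\eta-1=O(n^2\rho^n).$$
Lemmas 1 and 5 now give the theorem, with any $0<k<\ln(1/\rho)$. $\square$

## 5 Conclusions

Both theorems follow from a phase label and a bound on the probability that a given set consists of defects. For even orientations, linear algebra gives this bound for every set. For independent sets, a shift gives it for removable sets, and the potentials show that the large contours together always form one. The proofs use only the stationary distribution and the allowed moves, so they apply equally to the Metropolis versions of the two chains.

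We have not optimized the constants. Like [6], we do not treat tori whose side is not a multiple of $3$. It would be interesting to know whether an algebraic argument like that of Lemma 3 could also replace the shift in Lemma 7.
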